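# The Schwarzian Bridge from One Rotation

Claude

*Autonomous unpublished manuscript*

## Exact Defect Formulae and a Short Proof of Oracle Gram Resolution

### Abstract

The bend of an activation at an inflection point appears in two places: its two-point Löwner determinant, and the radial–tangential anisotropy of a neuron with spherical input. Eriksson's bridge theorem states that the Schwarzian derivative gives the leading coefficient of both. We derive the theorem from an exact formula for the gap between the radial and tangential eigenvalues,

$$
\beta(r)-\alpha(r)=\frac{r^2}{3}\,\mathbb E\,[Y^4h''(rZ)].
$$

Here $h$ is the sensitivity profile and $Z,Y$ are orthogonal input coordinates. The formula follows from one differentiation along a circle. On the Löwner side, the Schwarzian is the error of the trapezoid rule. Setting the scale to zero proves the bridge under weaker hypotheses. The same formulae give its finite-scale version for all spherical inputs with a sixth moment, and improve the Gaussian constants.

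We also shorten the proof of the companion sample complexity $\Theta_p(r[d+\log(1/\delta)]/\varepsilon^2)$ for the weighted Gram matrix. One application of Hölder's inequality leads to both terms of the lower bound, for every radius and every $\delta\le1/32$.

**Keywords.** single neuron; Schwarzian derivative; Löwner matrix; spherical design; integration by parts; weighted sample covariance.

## 1 Problem, results, and scope

Let $g$ be an activation with $g'>0$. Its Schwarzian and its two-point Löwner matrix are

$$
Sg=\frac{g'''}{g'}-\frac32\Big(\frac{g''}{g'}\Big)^2,
\qquad
L_g(0,\delta)=\begin{pmatrix}g'(0)&V\\V&g'(\delta)\end{pmatrix},
\quad V=\frac{g(\delta)-g(0)}{\delta}.
$$

For $p>0$ put $h=(g')^p$. A neuron with input $X\in\mathbb R^d$ and weight $ru$, where $\|u\|=1$, has sensitivity matrix

$$
H=\mathbb E\,[h(ru^\top X)XX^\top].
$$

Under spherical input, $H$ has a radial eigenvalue $\beta(r)$ and a tangential eigenvalue $\alpha(r)$. The main theorem of Eriksson [1, Theorem 6.1] links the onset of the anisotropy $\kappa=\alpha/\beta$ to $\det L_g(0,\delta)$ through $Sg(0)$.

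The proof in [1] expands both eigenvalues, their quotient and the determinant, and collects the terms that survive cancellation. A second pass with remainders gives a finite-scale version. We ask whether the cancellation can be done exactly, before any limit is taken. It can, and the bridge then needs no series expansion.

The paper contains:

1. exact formulae for the two defects, with the factors $\delta^2$ and $r^2$ already extracted (Sections 2 and 3);
2. the bridge theorem, its remainder orders and its explicit finite-scale form (Section 4); and
3. an independent short proof of the sharp Gram complexity of [1], with constants at least as good as those stated there (Section 5).

No result of [1] is used in a proof. The bridge needs only calculus, Fubini's theorem and dominated convergence. Section 5 also uses textbook probability inequalities.

## 2 The order defect is a trapezoid error

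**Lemma 2.1 (exact determinant).** *For $g\in C^3(\mathbb R)$ and $\delta\neq0$,*

$$
\frac{\det L_g(0,\delta)}{\delta^2}
=g'(0)\int_0^1t(1-t)\,g'''(t\delta)\,dt-\Big(\int_0^1(1-t)\,g''(t\delta)\,dt\Big)^2. \tag{1}
$$

*Proof.* With $A=g'(0)$, the determinant equals $A\,[A+g'(\delta)-2V]-(V-A)^2$. Since $V=\int_0^1g'(t\delta)\,dt$, integration by parts gives

$$
V-A=\delta\int_0^1(1-t)g''(t\delta)\,dt,\qquad
A+g'(\delta)-2V=\delta^2\int_0^1t(1-t)g'''(t\delta)\,dt. \qquad\square
$$

## 3 One rotation gives the eigenvalue gap

Let $d\ge2$, and let $X$ be isotropic and spherically symmetric. Assume that $g\in C^3(\mathbb R)$ and that, for some $s\ge0$ and $C<\infty$,

$$
|h''(t)|\le C(1+|t|^s)\quad(t\in\mathbb R),\qquad \mathbb E\|X\|^{4+s}<\infty. \tag{2}
$$

The hypotheses of [1, Theorem 6.1] include a bounded $h^{(4)}$ and a finite sixth moment, so they imply (2) with $s=2$. Condition (2) gives $h(t)=O(1+|t|^{s+2})$, which makes $H$ finite.

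Fix a unit vector $v\perp u$ and put $Z=u^\top X$, $Y=v^\top X$. The matrix $H$ commutes with every orthogonal map fixing $u$. Therefore

$$
H=\alpha\,(I-uu^\top)+\beta\,uu^\top,\qquad
\alpha=\mathbb E[Y^2h(rZ)]>0,\qquad \beta=\mathbb E[Z^2h(rZ)]>0.
$$

**Lemma 3.1 (exact gap).** *For every $r$,*

$$
\beta(r)-\alpha(r)=r^2N(r),\qquad N(r):=\tfrac13\,\mathbb E\,[Y^4h''(rZ)]. \tag{3}
$$

*Proof.* Let $(z,y)$ be the point $(Z,Y)$ rotated through the angle $\theta$, so that $dz/d\theta=-y$ and $dy/d\theta=z$. Then

$$
\frac{d}{d\theta}\Big[zy\,h(rz)+\frac r3\,y^3h'(rz)\Big]=(z^2-y^2)\,h(rz)-\frac{r^2}{3}\,y^4h''(rz).
$$

The left side integrates to zero over a full turn. For each $\theta$, the pair $(z,y)$ has the law of $(Z,Y)$. Taking expectations, with Fubini's theorem justified by (2), proves (3). $\square$

## 4 The bridge at zero and at finite scale

A spherical vector is a radius times an independent uniform direction. Its moments of a given degree are thus the standard Gaussian ones, multiplied by the ratio of the radial moments. In degree four this gives

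$$
\mathbb EY^4=3q,\qquad q:=\frac{\mathbb E\|X\|^4}{d(d+2)}.
$$

**Theorem 4.1 (Schwarzian bridge).** *In the setting of Section 3, suppose that $g''(0)=0$. Then*

$$
\lim_{r\downarrow0}\frac{\kappa(r)-1}{r^2}=-q\,p\,Sg(0)
=-\frac{6qp}{g'(0)^2}\,\lim_{\delta\to0}\frac{\det L_g(0,\delta)}{\delta^2}. \tag{4}
$$

*If $Sg(0)<0$, then $\kappa(r)>1$ and $L_g(0,\delta)$ is indefinite for all sufficiently small nonzero $r$ and $\delta$. For standard Gaussian input, $q=1$.*

*Proof.* Since $g''(0)=0$, we have $h''(0)/h(0)=p\,g'''(0)/g'(0)=p\,Sg(0)$. By (3) and dominated convergence,

$$
\frac{\kappa(r)-1}{r^2}=-\frac{N(r)}{\beta(r)}\longrightarrow-\frac{q\,h''(0)}{h(0)}=-q\,p\,Sg(0).
$$

The right side of (1) tends to $g'(0)g'''(0)/6=g'(0)^2Sg(0)/6$. This proves (4), and the sign statements follow. $\square$

To pass to finite scales, we only have to bound the variation of the right sides of (1) and (3).

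**Theorem 4.2 (finite-scale bridge for spherical input).** *In addition, let $g\in C^5(\mathbb R)$, $M_4:=\|h^{(4)}\|_\infty<\infty$ and $\mathbb E\|X\|^6<\infty$. Put*

$$
a=h(0),\qquad b=h''(0),\qquad q'=\frac{\mathbb E\|X\|^6}{d(d+2)(d+4)}.
$$

*For $r_0>0$ define*

$$
J=\frac{3q|b|}{2}+\frac{5q'M_4r_0^2}{8},\qquad C_*=\frac{q'M_4}{a}+\frac{2q|b|J}{a^2},
$$

*and assume $Jr_0^2\le a/2$. For $\delta_0>0$ put $A=g'(0)$, $c=g'''(0)$, $d_4=g^{(4)}(0)$, $M_5=\sup_{|x|\le\delta_0}|g^{(5)}(x)|$ and*

$$
K=\frac{|c|}{6}+\frac{|d_4|\delta_0}{24}+\frac{M_5\delta_0^2}{120},\qquad
D_*=\frac{A|d_4|}{12}+\frac{AM_5\delta_0}{40}+\delta_0K^2.
$$

*Then, for $0<r\le r_0$ and $0<|\delta|\le\delta_0$,*

$$
|\kappa(r)-1+qp\,Sg(0)\,r^2|\le C_*r^4,\qquad
\Big|\det L_g(0,\delta)-\frac{A^2Sg(0)}{6}\delta^2\Big|\le D_*|\delta|^3, \tag{5}
$$

$$
\Big|\frac{\kappa(r)-1}{r^2}+\frac{6qp\,\det L_g(0,\delta)}{A^2\delta^2}\Big|\le C_*r^2+\frac{6qp\,D_*}{A^2}|\delta|. \tag{6}
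$$

*Proof.* Odd moments vanish, and comparison with the Gaussian gives $\mathbb E[Y^4Z^2]=3q'$ and $\mathbb EZ^6=15q'$. Taylor's inequality therefore yields $|N-qb|\le q'M_4r^2/2$ and $|\beta-a|\le Jr^2\le a/2$. Hence

$$
\Big|\frac N\beta-\frac{qb}{a}\Big|\le\frac{a\,|N-qb|+q|b|\,|\beta-a|}{a\beta}\le C_*r^2.
$$

By (3), this is the first bound in (5).

In (1), insert

$$
|g'''(x)-c|\le|d_4||x|+\frac{M_5x^2}{2},\qquad
|g''(x)|\le|c||x|+\frac{|d_4|x^2}{2}+\frac{M_5|x|^3}{6}.
$$

The first integral is within $(|d_4|/12+M_5\delta_0/40)|\delta|$ of $c/6$. The second has modulus at most $K|\delta|$. This proves the second bound in (5), and the triangle inequality gives (6). $\square$

The bounds (5) contain the $O(r^4)$ and $O(\delta^3)$ remainders of [1]. For Gaussian input, $q=q'=1$ and our condition on $r_0$ is that of [1, Theorem 6.2]. In terms of the constants $C_h,D_g$ of that theorem,

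$$
C_*=C_h-\frac{M_4}{2a},\qquad D_*=D_g-\frac{AM_5\delta_0}{30}.
$$

## 5 Resolving the weighted Gram matrix from a sample

Now let $h=\sigma'^p$, where $\sigma$ is the logistic sigmoid, and let $X,X_1,\dots,X_n$ be iid $N(0,I_d)$. In this section $\delta$ denotes a failure probability, and $0<\varepsilon\le1/2$. Write $W=h(rZ)$, $W_i=h(ru^\top X_i)$ and

$$
\widehat H=\frac1n\sum_{i=1}^nW_iX_iX_i^\top,\qquad
\widetilde H=H^{-1/2}\widehat HH^{-1/2},\qquad
P_{\rm fail}=\Pr\{\|\widetilde H-I\|_{\rm op}>\varepsilon\}.
$$

Thus $P_{\rm fail}$ is the probability that $(1-\varepsilon)H\preceq\widehat H\preceq(1+\varepsilon)H$ fails.

Put $\varphi_0=(2\pi)^{-1/2}$ and $m_j(p)=\int_{\mathbb R}t^j\sigma'(t)^p\,dt$. These moments are finite because $\sigma'(t)\le e^{-|t|}$. The dependence on $r$ enters through

$$
\mathbb Ef(rZ)=\frac{\varphi_0}{r}\int_{\mathbb R}f(t)\,e^{-t^2/(2r^2)}\,dt, \tag{7}
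$$

and the dependence on $p$ through

$$
B_p=\frac2{\varphi_0}\max\Big\{\frac{4^{-p}}{m_0(p)},\ \frac{4}{e^2p^2m_2(p)}\Big\},\qquad
\ell_p=\frac{m_0(p)}{\varphi_0\,m_0(p/2)^2}.
$$

### 5.1 Whitening removes the block decomposition

We use two standard facts.

*Bernstein's inequality* [2, Theorem 2.10 and Corollary 2.11]. If iid variables $\xi_i$ satisfy $\mathbb E|\xi_1|^k\le\frac12k!\,\nu c^{k-2}$ for all integers $k\ge2$, then for $t>0$

$$
\Pr\Big\{\Big|\frac1n\sum_i\xi_i-\mathbb E\xi_1\Big|\ge t\Big\}\le2\exp\Big(-\frac{nt^2}{2(\nu+ct)}\Big).
$$

*The net bound* [3, Lemmas 5.2 and 5.4]. There is a set $\mathcal N$ of at most $9^d$ unit vectors such that $\|M\|_{\rm op}\le2\max_{x\in\mathcal N}|x^\top Mx|$ for every symmetric $d\times d$ matrix $M$.

**Theorem 5.1 (upper bound).** *If $d\ge2$ and $r^2\ge m_4(p)/m_2(p)$, then*

$$
P_{\rm fail}\le2\cdot9^d\exp\Big(-\frac{n\varepsilon^2}{72B_pr}\Big). \tag{8}
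$$

*Proof.* Cauchy–Schwarz gives $m_2/m_0\le m_4/m_2\le r^2$. Inserting $e^{-x}\ge1-x$ in (7) then gives $\alpha\ge\varphi_0m_0/(2r)$ and $\beta\ge\varphi_0m_2/(2r^3)$. Also $h\le4^{-p}$ and $t^2h(t)\le4/(ep)^2$. So $W/\alpha$ and $WZ^2/\beta$, which have mean one, are both at most $\Lambda:=B_pr$.

Write a unit vector as $x=x_1u+x_2v$, with $v\perp u$ a unit vector, and put $Y=v^\top X$. Then $x^\top\widetilde Hx$ is the average of $n$ independent copies of the mean-one variable

$$
\xi=W\Big(\frac{x_1Z}{\sqrt\beta}+\frac{x_2Y}{\sqrt\alpha}\Big)^2\le\frac{WZ^2}{\beta}+\frac{W}{\alpha}Y^2.
$$

Since $Y$ is independent of $Z$, for $k\ge2$ we have

$$
\mathbb E\xi^k\le(2\Lambda)^{k-1}\,[1+(2k-1)!!]\le k!\,(4\Lambda)^{k-1}.
$$

Apply Bernstein's inequality with $\nu=8\Lambda$, $c=4\Lambda$ and $t=\varepsilon/2\le1/4$, and sum over $x\in\mathcal N$. $\square$

### 5.2 An accurate diagonal entry forces a noisy column

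A lower bound must deal with samples in which all the weights are tiny. In [1] this takes an empty-slab estimate, a split according to the size of $n$, and four applications of the Paley–Zygmund inequality. We observe instead that accuracy of a diagonal entry already prevents the weights from being tiny. Hölder's inequality makes this quantitative, sample by sample.

**Theorem 5.2 (lower bound).** *Let $d\ge3$, $r>0$, $n\ge1$, and put $\tau=n\varepsilon^2/(\ell_pr)$. Then*

$$
P_{\rm fail}\ge\tfrac12e^{-2\tau},\qquad\text{and}\qquad
P_{\rm fail}>\tfrac1{32}\ \text{ if }\ \tau\le\tfrac{d-2}{8}. \tag{9}
$$

*Proof.* Put $m=d-2$, and take an orthonormal basis $e_0,\dots,e_m$ of $u^\perp$. Set

$$
Y_i=e_0^\top X_i,\qquad T_k=\frac1n\sum_i\Big(\frac{W_i}{\alpha}\Big)^kY_i^2\qquad(k=\tfrac12,1,2).
$$

Then $e_0^\top\widetilde He_0=T_1$, and Hölder's inequality gives $T_1^3\le T_2\,T_{1/2}^2$. Given $(W_i,Y_i)_{i\le n}$, the entries $e_j^\top\widetilde He_0$ for $1\le j\le m$ are iid $N(0,T_2/n)$. Their squares therefore sum to $T_2Q/n$, where $Q\sim\chi_m^2$ is independent of $(W_i,Y_i)_{i\le n}$.

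Suppose $\|\widetilde H-I\|_{\rm op}\le\varepsilon$. The column $(\widetilde H-I)e_0$ has length at most $\varepsilon\le1/2$, so

$$
\frac{T_2Q}{n}\le\varepsilon^2-(T_1-1)^2\le\varepsilon^2[1-4(T_1-1)^2]\le2\varepsilon^2T_1^3\le2\varepsilon^2\,T_2\,T_{1/2}^2. \tag{10}
$$

The third inequality holds because $2y^3+4(y-1)^2-1=(y-\frac23)^2(2y+\frac{20}3)+\frac1{27}$ is positive for $y\ge0$. The factor $T_2$ is almost surely positive and cancels from (10).

Next we bound $\mathbb ET_{1/2}$. Both $\sqrt{h(t)}$ and $e^{-t^2/(2r^2)}$ decrease in $|t|$, so they are positively correlated under the density proportional to $\sqrt h$. By (7), this says $\mathbb EW/\mathbb E\sqrt W\ge m_0(p)/m_0(p/2)$. Also $\mathbb E\sqrt W\le\varphi_0m_0(p/2)/r$. Thus

$$
(\mathbb ET_{1/2})^2=\frac{(\mathbb E\sqrt W)^2}{\mathbb EW}\le\frac1{\ell_pr}.
$$

The variable $U=T_{1/2}/\mathbb ET_{1/2}$ is nonnegative, has mean one and is independent of $Q$. From (10) we obtain

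$$
P_{\rm fail}\ge\Pr\{Q>2\tau U^2\}. \tag{11}
$$

Both claims follow from (11). Let $G,G'$ be independent standard Gaussians. The variable $Q$ stochastically dominates $G^2$, and $x\mapsto\Pr\{|G|>x\}$ is convex on $[0,\infty)$. Jensen's inequality and a union bound give

$$
P_{\rm fail}\ge\Pr\{G^2>2\tau\}\ge\tfrac12\Pr\{G^2+G'^2>4\tau\}=\tfrac12e^{-2\tau}.
$$

If $\tau\le m/8$, apply Markov's inequality to $U$ and the one-sided Chebyshev inequality to $Q$, which has mean $m$ and variance $2m$:

$$
P_{\rm fail}\ge\Pr\{U<\sqrt2\}\,\Pr\{Q>m/2\}\ge\Big(1-\frac1{\sqrt2}\Big)\frac{m}{m+8}>\frac1{32}. \qquad\square
$$

**Corollary 5.3 (sharp sample complexity).** *Put $n_0=r[d+\log(1/\delta)]/\varepsilon^2$.*

1. *If $d\ge2$, $r^2\ge m_4(p)/m_2(p)$ and $0<\delta<1$, then $n\ge200B_pn_0$ implies $P_{\rm fail}\le\delta$.*
2. *If $d\ge3$, $r>0$ and $0<\delta\le1/32$, then $P_{\rm fail}\le\delta$ implies $n\ge\ell_pn_0/27$.*

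*Proof.* The first part follows from (8), since $200d/72\ge d\log9+\log2$. For the second, (9) gives $\tau>(d-2)/8\ge d/24$ and $\tau\ge\frac12\log\frac1{2\delta}\ge\frac25\log\frac1\delta$. Hence $d+\log(1/\delta)\le27\tau$. $\square$

### 5.3 The explicit constants are preserved

The radius range of Theorem 5.1 contains that of [1, Corollary 8.2]. The classical logistic moments $(m_0,m_2)$ are $(1,\pi^2/3)$ for $p=1$ and $(1/6,(\pi^2-6)/18)$ for $p=2$. They give $200B_1<251$ and $200B_2<632$. The corresponding constants in [1] are $22929$ and $294162$.

The explicit lower bounds of [1, Theorem 8.4] are expressed through $L_p=m_0(2p)/[2\varphi_0m_0(p)^2]$. Under side conditions on $n$, $r$ and $\delta$, they read

$$
n<\frac{L_p\,r(d-2)}{8\varepsilon^2}\implies P_{\rm fail}\ge\frac1{1152},
\qquad
P_{\rm fail}\le\delta\implies n\ge\frac{L_p\,r}{2\varepsilon^2}\log\frac3{80\delta}.
$$

Both follow from (9), without those side conditions, because $\ell_p>L_p$. To see this, substitute $x=\sigma(t)$ to get $m_0(p)=\Gamma(p)^2/\Gamma(2p)$. The duplication formula gives

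$$
F(p):=p\,m_0(p)=2^{1-2p}\sqrt\pi\,\frac{\Gamma(p+1)}{\Gamma(p+1/2)}.
$$

Since $(\log\Gamma)''$ is strictly decreasing, $F$ is strictly log-concave. Hence $\ell_p/L_p=F(p)^3/[F(p/2)^2F(2p)]>1$.

## 6 Relation to earlier work

The bridge and the sharp Gram complexity are due to Eriksson [1], whose proofs are the only earlier ones we know. Table 1 records what changes.

| Result in [1] | Earlier argument | Argument here | Change in the statement |
|---|---|---|---|
| Bridge (Theorem 6.1) | expansions of $\alpha$, $\beta$, their quotient and the determinant | (1) and (3) at scale zero | $C^3$ replaces $C^5$; four moments suffice if $h''$ is bounded |
| Finite-scale bridge (Theorem 6.2) | the expansions repeated with remainders | variation of the same two formulae | spherical input; improved constants |
| Sufficient sample size (Corollary 8.2) | separate tangential, radial and cross bounds, with two auxiliary variance bounds | one moment bound after whitening | explicit constant for every $p$, smaller for $p=1,2$ |
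| Necessary sample size (Theorem 8.4) | empty slab, four Paley–Zygmund steps, case splits in $n$ | the pathwise inequality (10) | every $r>0$ and $\delta\le1/32$; the earlier range for $p=1$ was about $\delta<10^{-34}$ |

Table 1: Earlier and present proofs.

The tools are classical. On a single circle, Lemma 3.1 is the case $k=2$ of Jacobi's formula [4],

$$
\int_0^\pi f(\cos\theta)\cos k\theta\,d\theta=\frac1{(2k-1)!!}\int_0^\pi f^{(k)}(\cos\theta)\sin^{2k}\theta\,d\theta.
$$

For Gaussian input it reduces to Stein's identity applied twice. Chen and Mazumdar use Stein's identity in their analysis of the logistic population gradient and Hessian [5]. Meckes and Meckes apply Stein's idea of infinitesimal rotations to general spherical laws [6].

The algebraic splitting in Lemma 2.1 occurs in the proof of [1, Theorem 6.2]. We combine it with the standard integral remainders of Taylor's formula and the trapezoid rule. Heinävaara gives integral representations of Löwner matrices of every order [7]. The Schwarzian limit of the two-point defect is classical, and an equivalent form is recalled in [8].

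Combining Bernstein's inequality with a net is standard [2, 3], and is used for logistic models in [5]. For $p=1$, Chardon, Lerasle and Mourtada obtain a uniform one-sided Hessian bound at sample size of order $r[d+\log(1/\delta)]$ [9, Theorem 6]. The conditionally Gaussian tangential column in Theorem 5.2 is Eriksson's idea. Bounding one moment below by interpolating between two others is Littlewood's device, familiar from Khintchine's inequality. Our step is to apply it to the empirical sums on the success event, so that the random variance cancels in (10).

## 7 Consistency checks

No proof depends on a computer calculation. Two hand computations test the exact formulae.

1. The Möbius map $g(x)=x/(1-x)$ has zero Löwner determinant. For $|\delta|<1$, the two integrals in (1) equal $(1-\delta)^{-2}$ and $(1-\delta)^{-1}$, so the right side vanishes.
2. For Gaussian input and $g=\sigma$, one finds $4^pN=-p/2+p(1+3p)r^2/8+O(r^4)$ and $4^p\beta=1-3pr^2/4+O(r^4)$. Then (3) gives $\kappa=1+pr^2/2-pr^4/8+O(r^6)$, in agreement with [1, Theorem 7.2].

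## 8 Limitations

The inflection hypothesis cannot be removed. Without it,

$$
\frac{h''(0)}{h(0)}=p\,Sg(0)+p\Big(p+\frac12\Big)\Big(\frac{g''(0)}{g'(0)}\Big)^2,
$$

while (1) still tends to $g'(0)^2Sg(0)/6$. So (4) holds exactly when $g''(0)=0$.

The earlier proof of the bare limit (4) was already brief. There, the simplification consists in replacing the expansions by identities valid at every scale. The largest saving in length is in Section 5, which, like its counterpart in [1], assumes Gaussian input and a fixed teacher. We have not revisited the other results of [1], including the large-radius phases, the blockwise and eigenvector estimates, and the uniform shell bound.

## AI assistance disclosure

This paper was written by an AI system. Its proofs have not been refereed or machine-checked.
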